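\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Creeping Rays in Markov-Modulated Fluid Models with Two Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the content $X_2$ of the second buffer in a stable priority or tandem
fluid model. It is fed by $N$ independent finite-state Markov sources, and the
two traffic classes are independent. For fixed $y>0$ and $N\to\infty$ we prove
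that
\[
\log\Pr[X_2>Ny]=-NI(y)-\fa J(y)N^{1/5}+o(N^{1/5}).
\]
Here $J(y)\ge0$ is an integral along a ray that creeps on the boundary where
the first buffer is empty, and $\fa>0$ is a universal constant, given by a
backward/forward parabolic problem. For on-off traffic we show that $J=0$ if the
sources feeding the first buffer are identical. If they form two or more groups
with strictly ordered relaxation rates, and an explicit bottleneck condition
holds, then $J(y)>0$ for all large $y$. In that case no approximation of the
usual ray form $CN^{-\alpha}e^{-NI}$ is valid.
\end{abstract}

\section{Introduction}

In a fluid queue the content of a buffer changes at a rate set by a randomly
varying collection of active sources. The basic example is the model of Anick,
Mitra and Sondhi \cite{AMS}, where $N$ identical sources turn \textbf{on} and
\textbf{off} at exponential times and feed one buffer. Kosten \cite{Kosten}
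extended it to several groups of sources. When $N$ is large and the service
rate is proportional to $N$, a content larger than $Ny$ is exponentially
unlikely. For identical sources Weiss \cite{Weiss} found the exponent, and
Morrison \cite{Morrison} derived from the exact solution that
\begin{equation}
\Pr[X>Ny]\sim C(y)N^{-\alpha}e^{-NI(y)},\qquad\alpha=\tfrac12. \label{rayform}
\end{equation}

Dominici and Knessl \cite{DK} recovered (\ref{rayform}), and obtained the joint
law of the content and the number of active sources, by the ray method of
geometrical optics. Their formal analysis extends that of Knessl and Keller
\cite{KK} for backward/forward parabolic equations. It does not use the exact
solution, and takes a form like (\ref{rayform}) as its starting point. Their
aim was a method that gives more than the exponent for models without a
convenient solution. Among such models they list the two-buffer priority
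systems of \cite{Choi} and \cite{EM}.

Less is known for two buffers. In discrete time, logarithmic asymptotics for
priority queues are given by Wischik \cite{Wischik}. Refinements of
Bahadur--Rao type, with a power of $N$ as prefactor, appear in \cite{LM} for one
buffer and in \cite{DMR} for priorities. In continuous time the overflow of the
second buffer involves infinitely many constraints. For Gaussian sources,
Mandjes and van Uitert \cite{MvU} bound the exponent by keeping two of them and
give conditions for the bound to be tight; see \cite{ZM} for networks. Mandjes,
Mannersalo, Norros and van Uitert \cite{MMNU} showed that for the busy period of
fractional Brownian input the constraints can be active on a whole interval.
These Gaussian results concern only the exponent.

Here we determine the next term for Markov sources, and find that it need not
be logarithmic. We consider a stable system with arbitrary finite-state sources
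and two independent traffic classes. For fixed $y>0$, Theorem \ref{T1} gives
\begin{equation}
\Pr[X_2>Ny]=\exp\Big\{-NI(y)-\fa N^{1/5}\int_{\cC}(\sigma m)^{2/5}dt
+o(N^{1/5})\Big\}. \label{main}
\end{equation}
The set $\cC$ consists of the times at which the most likely path presses on the
boundary $X_1=0$. The function $m$ measures this pressure, and $\sigma^2$ is the
local variance of the input rate of the first buffer. If several paths are most
likely, the smallest integral is taken. The constant $\fa>0$ does not depend on
the model. When the most likely path is unique, Theorem \ref{T2} shows that the
first buffer holds an amount of order $N^{1/5}$ during $\cC$, and gives its
average profile.

The new term occurs in the standard on-off model (Theorem \ref{T3}). If the
first buffer is fed by identical sources, then (\ref{rayform}) holds up to a
power of $N$. Suppose instead that it is fed by two or more groups with strictly
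ordered relaxation rates, and that it is a bottleneck in a sense made precise in
Section 6. Then the integral in (\ref{main}) is positive for all large $y$, and
(\ref{rayform}) is false for every choice of $C$, $\alpha$ and $I$.

The phenomenon resembles the creeping rays of diffraction theory \cite{LK},
whose attenuation is governed by a zero of the Airy function. Airy behavior with
exponent $1/3$ is known for Brownian motion and random walks above a curved
obstacle \cite{Groeneboom}, \cite{FS}, \cite{OV}. In a fluid model the
constrained process is the integral of a random walk, and this changes the
exponent. The confinement of integrated Brownian motion has been studied for a
strip \cite{Burkhardt}, \cite{KS}, where the decay rate is likewise not known in
closed form. We also use the classical change of measure at a dominating point
\cite{Ney}.

We proceed as follows. Section 2 describes the model and Section 3 the rays.
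Section 4 treats the layer problem that defines $\fa$, and Section 5 proves
(\ref{main}). In Section 6 we study when on-off sources creep. Section 9 of
\cite{DK} gives the picture for one buffer, and our Section 7 gives the
corresponding summary for two.

\section{Problem statement}

There are $N$ independent, identically distributed, stationary sources. Each is
a pair $(Z,\hat Z)$ of independent irreducible Markov chains on finite sets,
with generators $Q=(q_{ij})$, $\hat Q$ and stationary laws $\pi$, $\hat\pi$. We
denote the law of one source by $P$. A source may itself be a bundle of
independent chains, so that groups of different sources are included.

Let $b(Z)$ and $\hat b(\hat Z)$ be real functions of the states. We assume
throughout that
\begin{equation}
\pi b+\hat\pi\hat b<0,\qquad\max b>0,\qquad\hat b\ge0,\qquad
\kappa=\max\hat b>0. \label{ass}
\end{equation}
The first condition is stability, and the others say that both buffers are used.
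Let $A(t)$ and $\hat A(t)$ be the integrals over $[-t,0]$ of $b(Z)$ and $\hat
b(\hat Z)$, summed over the sources. The stationary contents at time $0$ are
\[
X_1=\sup_{t\ge0}A(t),\qquad X_1+X_2=\sup_{t\ge0}\,[A(t)+\hat A(t)].
\]
We write $X_1(t)$, $X_2(t)$ for the contents at time $t$.

In the \emph{priority model} a link of capacity $Nc$ serves traffic of rate
$r(Z)$ per source with strict priority over traffic of rate $\hat b(\hat Z)$,
and $b=r-c$. In the \emph{tandem model} traffic of rate $r(Z)$ passes through
servers of capacities $Nc_1>Nc_2$. Then $b=r-c_1$ and $\hat b\equiv c_1-c_2$.

As in \cite{MvU}, we write $X_2$ as a maximum of minima:
\begin{equation}
X_2=\max_{T\ge0}\Phi(T),\qquad\Phi(T)=A(T)+\hat A(T)-\max_{t\le T}A(t).
\label{Phi}
\end{equation}
To see this, let $t_1$ maximize $A$. For $T\ge t_1$ we have $\Phi(T)=A(T)+\hat
A(T)-X_1$. Since $\hat A$ is nondecreasing, both $\Phi$ and $A+\hat A$ attain
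their maxima over $[0,t_1]$ at $t_1$.

We shift the window $[-T,0]$ to $[0,T]$ and define, for one source,
\[
W(s)=\int_0^T\hat b(\hat Z_t)\,dt+\int_0^sb(Z_t)\,dt,\qquad0\le s\le T.
\]
If $W_N$ is the sum over the sources, then $\Phi(T)=\min_sW_N(s)$. For a finite
measure $\mu\ge0$ on $[0,T]$ we put
\[
\vartheta=\mu([0,T]),\qquad\theta(t)=\mu((t,T]),\qquad
\Lambda_T(\mu)=\log\E\exp\int W\,d\mu .
\]
Note that $\int W\,d\mu=\int_0^T[\vartheta\hat b(\hat Z_t)+\theta(t)b(Z_t)]\,dt$.
For $y>0$ we set
\begin{equation}
I_T(y)=\sup_{\mu\ge0}\,[y\vartheta-\Lambda_T(\mu)],\qquad
I(y)=\inf_{T\ge0}I_T(y). \label{I}
\end{equation}
The letter $C$ denotes positive constants that do not depend on $N$.

\section{The rays}

\subsection{The change of measure}

We write $(T_k,\mu_k)\to(T,\mu)$ if $T_k\to T$ and $\mu_k\to\mu$ weakly. By
bounded convergence $\Lambda_T(\mu)$ is jointly continuous. Any $\mu$ on $[0,T]$
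is the limit of its images on $[0,T_k]$ under $s\mapsto\min(s,T_k)$, so $I_T(y)$
is lower semicontinuous in $T$. By stability and the Perron--Frobenius theorem
there is $\vartheta_0>0$ with
\begin{equation}
\E e^{\vartheta_0W(T)}\le Ce^{-T/C}. \label{tail}
\end{equation}
Hence $I_T(y)\to\infty$ as $T\to\infty$, and the infimum in (\ref{I}) is
attained. It is positive, because $\E W(T)<y$.

Let $T_0=y/\kappa$. For $T<T_0$, measures concentrated at $0$ give
$I_T(y)=\infty$. Let $T>T_0$. With probability at least $e^{-C(1+T)}$ a source
stays throughout $[0,T]$ in a state with $b>0$ and $\hat b=\kappa$. Thus
$\Lambda_T(\mu)\ge\kappa T\vartheta-C(1+T)$. It follows that $I_T(y)$ is finite
and that the supremum is attained, with $\vartheta\le C(1+T)/(\kappa T-y)$.

We call $(T,\mu)$ a \emph{ray} if $T>T_0$ and $\mu$ attains the supremum. The
ray is \emph{dominant} if also $I_T(y)=I(y)$. The rays with $T$ in a compact
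subset of $(T_0,\infty)$ form a compact set.

For a pair $(T,\mu)$ we define a law $\tilde P$ of the source, on the whole time
axis, by
\[
d\tilde P/dP=\exp\Big[\int W\,d\mu-\Lambda_T(\mu)\Big].
\]
The chains $Z$ and $\hat Z$ remain independent. We put
\[
\beta(t)=\tilde\E b(Z_t),\qquad\hat\beta(t)=\tilde\E\hat b(\hat Z_t),\qquad
g(s)=\int_0^T\hat\beta+\int_0^s\beta-y.
\]
For a ray, differentiating $y\vartheta-\Lambda_T(\mu)$ in the directions
$\delta_s$ and $\pm\mu$ gives
\begin{equation}
g\ge0\ \text{ on }[0,T],\qquad g=0\ \text{ on }\supp\mu. \label{KKT}
\end{equation}
Consequently $\Ent(\tilde P)=I_T(y)$, where $\Ent$ is the entropy relative to
$P$.

\subsection{The dominant rays}

\begin{lemma}
\label{Ldom}We have $I_{T_0}(y)>I(y)$. Hence the dominant rays form a nonempty
compact set. Each of them satisfies
\begin{equation}
g(0)>0,\qquad\beta(0)+\hat\beta(0)=0. \label{transv}
\end{equation}
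\end{lemma}

\begin{proof}
Let $R$ be a law with $\Ent(R)\le I(y)$, and let $\beta,\hat\beta$ be its mean
rates. We claim that for all $t_1<t_2$
\begin{equation}
\int_{t_1}^{t_2}\hat\beta+\min_{t_1\le s\le t_2}\int_{t_1}^s\beta\le y.
\label{window}
\end{equation}
Otherwise, for small $\delta>0$, the left side is still at least $y$ for the law
$(1-\delta)R+\delta P$. This law has entropy at most $(1-\delta)I(y)$. The Gibbs
inequality $\log\E e^F\ge\E_RF-\Ent(R)$ and stationarity then give
$I_{t_2-t_1}(y)\le(1-\delta)I(y)$, which is impossible.

Suppose that $I_{T_0}(y)=I(y)$. Take $y_k\uparrow y$, and let $R_k$ be the law
$\tilde P$ of a ray of length $T_0$ for the level $y_k$. Then
$\Ent(R_k)=I_{T_0}(y_k)\le I(y)$. We apply the entropy inequality
$R(\mathcal E)\le(\Ent(R)+\log2)/\log(1/P(\mathcal E))$ to the event of a jump
in a short interval. It shows that the mean rates of the $R_k$ are
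equicontinuous. A subsequential limit $(\beta,\hat\beta)$ satisfies
(\ref{window}), and by (\ref{KKT}) the left side of (\ref{window}) is at least
$y=\kappa T_0$ for the window $[0,T_0]$. This forces $\hat\beta=\kappa$ on
$[0,T_0]$ and $\int_0^s\beta\ge0$ there, so that $\beta(0)\ge0$. The window
$[-\delta,T_0]$ then gives at least $y+\kappa\delta-o(\delta)$, contradicting
(\ref{window}).

For a dominant ray, (\ref{window}) on the window $[t,T]$ reads
\[
\min_{[t,T]}g\le\int_0^t(\beta+\hat\beta).
\]
If $g(0)=0$, then $\beta(0)=g'(0)\ge0$. As $t\uparrow0$ the left side is then
$o(|t|)$, while the right side is below $-|t|/C$, because $\hat\beta(0)>0$.
Hence $g(0)>0$. The left side is now nonnegative for small $t$ of either sign,
which gives $\beta(0)+\hat\beta(0)=0$.
\end{proof}

\subsection{The contact set}

Let $B=\operatorname{diag}(b)$. We define a positive row vector $f$ and a
positive column vector $h$ by the ray equations
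\begin{equation}
f'=f(Q+\theta B),\quad f(0)=\pi;\qquad h'=-(Q+\theta B)h,\quad h(T)=\mathbf1.
\label{fh}
\end{equation}
We continue them beyond $T$ with $\theta=0$. By the Feynman--Kac formula, $Z$ is
under $\tilde P$ a Markov chain with rates and marginals
\[
\tilde q_{ij}(t)=q_{ij}h_j/h_i\quad(i\ne j),\qquad p_i(t)=f_ih_i/(fh).
\]
These are Lipschitz functions of $t$.

For a matrix $M$ put $\langle M\rangle=fMh/(fh)$. Then $\langle
M\rangle'=\langle[Q+\theta B,M]\rangle$, where the bracket is the commutator.
Hence $g'=\langle B\rangle$, $g''=\langle[Q,B]\rangle$ and
\[
g'''=\sigma^2(\Theta-\theta),
\]
where
\begin{equation}
\sigma^2=\langle[[Q,B],B]\rangle=\sum_{i\ne j}p_i\tilde q_{ij}(b_j-b_i)^2>0,
\qquad\Theta=\frac{\langle[Q,[Q,B]]\rangle}{\sigma^2}. \label{sigma}
\end{equation}
By (\ref{fh}) we have $\Theta'=\alpha_0+\alpha_1\theta$, where $\alpha_0$ and
$\alpha_1$ are fixed smooth functions of $(f,h)$. We define the continuous
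function
\[
m=-(\alpha_0+\alpha_1\Theta).
\]
Then $w=\Theta-\theta=g'''/\sigma^2$ satisfies on $(0,T)$
\begin{equation}
dw=d\mu-(m+\alpha_1w)\,dt. \label{w}
\end{equation}
The \emph{creeping set} $\cC$ of a ray is the interior of
$\{t\in(0,T):g(t)=0,\ m(t)>0\}$.

\begin{lemma}
\label{Lcontact}Let $(T,\mu)$ be a ray.

(i) Let $0<s_1<s_2<T$ be zeros of $g$. Either $g\equiv0$ on $[s_1,s_2]$, or
there is a point of $(s_1,s_2)\setminus\supp\mu$ at which $g''<0$, $g'''=0$ and
$g''''\ge0$. If $m>0$ on $[s_1,s_2]$, the first alternative holds.

(ii) On $\cC$ we have $d\mu=m\,dt$. The absolutely continuous part of $\mu$ has
density $\dot\mu=m1_{\cC}$.

(iii) Let the rays $(T_k,\mu_k)$ converge to $(T,\mu)$. Then $p$, $\tilde q$,
$\sigma$ and $m$ converge uniformly, and each compact subset of $\cC$ lies in
$\cC_k$ for large $k$.
\end{lemma}

\begin{proof}
(i) Consider a maximal subinterval on which $g>0$. There $\theta$ is constant
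and $g$ is smooth, and $g=g'=0$ at both ends. So $g'$ is positive at some point
and negative at a later one, and $g''$ takes the signs $+,-,+$ at three
successive points. Thus $g''$ has a negative local minimum, which is the
required point. At this point $w=0$, so (\ref{w}) gives $g''''=-\sigma^2m$ and
$m\le0$.

(ii) The first statement follows from (\ref{w}), since $w=0$ on $\cC$. A
function that is differentiable almost everywhere has derivative zero almost
everywhere on its zero set. Applying this in turn to $g$, $g'$, $g''$ and $w$,
we get $\dot\mu=m$ almost everywhere on $\{g=0\}$. Elsewhere $\mu$ vanishes. By
(i), the set $\{g=0,\ m>0\}$ meets each component of $\{m>0\}\cap(0,T)$ in an
interval, so it differs from $\cC$ by a countable set.

(iii) We have $\theta_k\to\theta$ boundedly and almost everywhere, so $f$ and
$h$ converge uniformly. Let $[s_1-\delta,s_2+\delta]\subset\cC$. The measure
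$\mu$ charges both $(s_1-\delta,s_1)$ and $(s_2,s_2+\delta)$, and so does
$\mu_k$ for large $k$. Thus $g_k$ has a zero in each of these intervals. Between
the two zeros $m_k>0$, and (i) applies.
\end{proof}

We now define
\begin{equation}
J(T,\mu)=\int_{\cC}(\sigma m)^{2/5}dt=\int_0^T(\sigma\dot\mu)^{2/5}dt,\qquad
J(y)=\min J(T,\mu), \label{J}
\end{equation}
the minimum being over the dominant rays. It is attained, because $J(T,\mu)$ is
lower semicontinuous by (iii).

\section{The layer problem}

The following scaling motivates this section. In a time $\tau$ the total input
rate changes by about $\sigma\sqrt{N\tau}$, and its integral by about
$\sigma\sqrt N\tau^{3/2}$. On $\cC$ the change of measure penalizes the area
under this integral at rate $m$. The penalty is of order one when $m\sigma\sqrt
N\tau^{5/2}=1$, so the natural time unit is of order $N^{-1/5}$.

Let $\sB$ be a standard Brownian motion, and let $P^\gamma_{x,v}$ be the law of
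\[
\sX(t)=x+vt+\tfrac12\gamma t^2+\int_0^t\sB,\qquad\sV=\sX'.
\]
We put
\[
F_L(\sX)=\exp\Big(-\int_0^L\sX\Big)1\{\sX\ge0\text{ on }[0,L]\},\qquad
z_L=\sup_{x,v,\gamma}\E^\gamma_{x,v}F_L.
\]
The Markov property gives $z_{L+L'}\le z_Lz_{L'}$. Hence we may define
\begin{equation}
\fa=\lim_{L\to\infty}\frac{-\log z_L}{L}=\sup_{L>0}\frac{-\log z_L}{L}.
\label{a}
\end{equation}
The variable $\int_0^L\sX$ is Gaussian with variance $L^5/20$, so $z_L\le(\pi
L^5/10)^{-1/2}$. The choice $L=e(10/\pi)^{1/5}$ yields $\fa>0.72$.

Brownian motion has full support. Together with compactness this gives the
following fact.

\begin{quote}
(S) Let $K_1,K_2$ be compact subsets of $\{(x,v):x>0\}$ and let $\delta>0$.
There are $C$ and $M$ such that, for $\gamma=0$ and any starting point in $K_1$,
with probability at least $1/C$ we have $0<\sX<M$ on $[0,1]$ and
$(\sX,\sV)(1)$ lies within $\delta$ of any prescribed point of $K_2$.
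\end{quote}

Let $K=[1,2]\times[-1,1]$, with interior $K^\circ$. Iterating (S) from $K$ to
$K$ shows that $\fa<\infty$. The next lemma says that paths returning to $K$,
with $\gamma=0$, already achieve the rate $\fa$.

\begin{lemma}
\label{Llayer}For each $\epsilon>0$ there are arbitrarily large $L$, and
$M=M(L)$, such that for all $(x,v)\in K$
\[
\E^0_{x,v}\Big[e^{-\int_0^L\sX};\ 0<\sX<M\text{ on }[0,L],\
(\sX,\sV)(L)\in K^\circ\Big]\ge e^{-(\fa+\epsilon)L}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon$ be small and let $n$ be a large integer. By (\ref{a}) some
$(x,v,\gamma)$ has $\E^\gamma_{x,v}F_n\ge\frac12e^{-\fa n}$. Put
$\varpi_j=\max_{[j,j+1]}|\sB-\sB(j)|$. These variables are independent and have
exponential moments. So for a suitable $C_1$ the event
$\sum_{j<n}\varpi_j>C_1n$ has probability at most $e^{-(\fa+1)n}$. Paths with
$\int_0^n\sX>(\fa+1)n$ also contribute at most $e^{-(\fa+1)n}$ to $\E F_n$. The
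remaining nonnegative paths therefore contribute at least $\frac14e^{-\fa n}$.

For $0\le t\le1$, $\sX(j+t)$ is within $\varpi_j$ of $\sX(j)+\sV(j)t+\gamma
t^2/2$. All norms on quadratic polynomials are equivalent, so on the remaining
paths
\[
\sum_{j<n}\big(|\sX(j)|+|\sV(j)|+|\gamma|+\varpi_j\big)\le C_2n.
\]
Put $R=2C_2/\epsilon$. The summand is at most $R$ for some $j_1\le\epsilon n$
and some $j_2\ge(1-\epsilon)n$. We choose the pair $(j_1,j_2)$ that contributes
most, and use the Markov property at $j_1$. This gives $l\in[(1-2\epsilon)n,n]$
and a new point $(x,v)$, with $x\ge0$ and $x+|v|+|\gamma|\le R$, such that
\[
\E^\gamma_{x,v}[F_l;\mathcal E]\ge\frac{e^{-\fa n}}{4n^2},\qquad
\mathcal E=\{|\sV(1)-v|\le R,\ |\sX(l)|+|\sV(l)|\le R\}.
\]
On $\mathcal E$ the density $dP^\gamma_{x,v}/dP^0_{x,v}\le
e^{\gamma(\sV(l)-v)}$ is at most $e^{2R^2}$. So we may take $\gamma=0$ at the
cost of a factor independent of $n$.

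Now let $|x'-x-2\epsilon|\le\epsilon/2$ and $|v'-v|\le\epsilon/2$. Define
$\varphi$ by $\varphi(0)=x'-x$ and $\varphi'(t)=(v'-v)(1-t)^+$, so that
$\epsilon\le\varphi\le3\epsilon$. By the Cameron--Martin formula, the law of
$\sX+\varphi$ under $P^0_{x,v}$ has a density with respect to $P^0_{x',v'}$. It
depends only on $\sV(1)$, and on $\mathcal E+\varphi$ it is bounded
independently of $n$. Therefore
\[
\E^0_{x',v'}\Big[e^{-\int_0^l\sX};\ \sX\ge\epsilon\text{ on }[0,l],\
|\sX(l)|+|\sV(l)|\le R+1\Big]\ge\frac{e^{-(\fa+3\epsilon)n}}{Cn^2}.
\]
By (S) we can attach one unit of time leading from $K$ to such a point
$(x',v')$, and one leading back to $K^\circ$, at a cost independent of $n$. With
$L=l+2$ we obtain the lower bound $2e^{-(\fa+C_3\epsilon)L}$, where $C_3$
depends only on $\fa$. The condition $\sX<M$ removes at most half of this if $M$
is large. Renaming $\epsilon$ completes the proof.
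\end{proof}

By (S) and iteration of Lemma \ref{Llayer}, $\fa=-\lim
L^{-1}\log\E^0_{x,v}F_L$ for every $x>0$. Thus $\fa$ is the decay rate of the
Feynman--Kac solution of
\begin{equation}
U_t=\tfrac12U_{vv}+vU_x-xU\quad(x>0),\qquad U(t,0,v)=0\quad(v<0), \label{pde}
\end{equation}
with $U=1$ at $t=0$. This problem is forward parabolic in $x$ for one sign of
$v$ and backward parabolic for the other, and it carries a half-boundary
condition, as in \cite{KK}.

\section{The creeping layer}

\subsection{The sources on a short time interval}

Let the $N$ sources be independent with law $\tilde P$. Let $n(t)$ be the row
vector that counts the chains $Z$ in each state, and put $\xi(t)=n(t)-Np(t)$.
Then
\[
W_N'=Ng'+\xi b.
\]
Let $\tilde Q(t)$ be the generator with rates $\tilde q_{ij}(t)$. With unit row
vectors $e_i$, define
\[
\Sigma(t)=\sum_{i\ne j}p_i\tilde q_{ij}(e_j-e_i)^\top(e_j-e_i).
\]
We have $b^\top\Sigma b=\sigma^2$. By irreducibility, $\Sigma$ is positive
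definite on the vectors with sum zero.

\begin{lemma}
\label{Lblock}Let the rays $(T_N,\mu_N)$ converge to $(T,\mu)$. Let $t_N\to
t\in[0,T]$, $\tau_N\to0$ and $N\tau_N\to\infty$. Condition on a value of
$\xi(t_N)$ with $|\xi(t_N)|\le C\sqrt{N/\tau_N}$. Then the process
\[
u\mapsto\frac{\xi(t_N+\tau_Nu)-\xi(t_N)-\tau_Nu\,\xi(t_N)\tilde Q(t_N)}
{\sqrt{N\tau_N}}
\]
converges weakly, on bounded intervals, to a Brownian motion with covariance
$\Sigma(t)$.
\end{lemma}

\begin{proof}
We have $d\xi=\xi\tilde Q\,dt+d\mathcal M$, where $\mathcal M$ is a martingale
with bounded jumps and predictable covariation $\sum n_i\tilde
q_{ij}(e_j-e_i)^\top(e_j-e_i)\,dt$. By the inequalities of Doob and Gronwall,
$\xi$ changes by $O(\sqrt{N\tau_N})$ in probability over the interval. Since
$\tilde Q$ is Lipschitz, freezing the drift at $t_N$ causes an error
$O(\tau_N\sqrt{N\tau_N})$ in probability. Also $n/N\to p(t)$, so the covariation
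of the rescaled martingale tends to $u\Sigma(t)$, while its jumps tend to zero.
The martingale central limit theorem \cite[Theorem 7.1.4]{EK} gives the claim.
\end{proof}

\subsection{The upper bound}

\begin{lemma}
\label{Lupper}Let the rays $(T_N,\mu_N)$ converge to $(T,\mu)$. Let
$\cK\subset\cC$ be a finite union of non-overlapping compact intervals. On each
of them, let $\ell$ be positive and continuous, and let $S$ be $W_N$ plus a
constant, which may depend on $N$. Then
\[
\limsup N^{-1/5}\log\tilde\E\Big[e^{-\int_\cK\ell S\,dt};\ S\ge0\text{ on }
\cK\Big]\le-\fa\int_\cK(\sigma\ell)^{2/5}dt .
\]
\end{lemma}

\begin{proof}
We condition on the chains $\hat Z$, so that $S$ is adapted to the chains $Z$.
By Lemma \ref{Lcontact}(iii), $S'=\xi b$ on $\cK$ for large $N$. Fix $L$ and
$\delta>0$. We cut each interval into consecutive blocks $[t_j,t_j+L\tau_j]$,
discarding the remainder, with
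\[
\ell_j=(1-\delta)\ell(t_j),\qquad\tau_j=[N\sigma(t_j)^2\ell_j^2]^{-1/5}.
\]
The number of blocks is asymptotic to
$L^{-1}N^{1/5}\int_\cK[(1-\delta)\sigma\ell]^{2/5}dt$.

Put $\sX_j(u)=\ell_j\tau_jS(t_j+\tau_ju)$. For large $N$ we have $\ell\ge\ell_j$
on the block, so the variable to be averaged is at most $\prod_jF_L(\sX_j)$.
Moreover $\sX_j'=\xi b/(\sigma(t_j)\sqrt{N\tau_j})$.

Suppose that $|\xi(t_j)|\le RN^{3/5}$, with $R$ fixed. By Lemma \ref{Lblock},
$\sX_j$ is the sum of a quadratic polynomial, known at time $t_j$, and a process
that converges weakly to $\int_0^u\sB$. If two paths satisfy
$|\sX-\sX^*|\le\epsilon$ on $[0,L]$, then $F_L(\sX)\le e^{2\epsilon
L}F_L(\sX^*+\epsilon)$. By Skorokhod's representation, the conditional
expectation of $F_L(\sX_j)$ therefore has upper limit at most $z_L$ along every
sequence of blocks and pasts. So for large $N$ it is at most $2z_L$, uniformly.

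By Hoeffding's inequality, $|\xi(t_j)|>RN^{3/5}$ for some $j$ with probability
at most $CN^{1/5}\exp(-R^2N^{1/5}/C)$, where the constant in the exponent does
not depend on $R$. This is negligible for large $R$. We multiply over the
blocks, and then let $\delta\to0$ and $L\to\infty$.
\end{proof}

The function $\Phi$ in (\ref{Phi}) has Lipschitz constant $C_0N$, with
$C_0=2\max|b|+\kappa$. So if $X_2>Ny$, the event
\[
\mathcal E_T=\{S\ge0\text{ on }[0,T]\},\qquad S=W_N-Ny+C_0,
\]
occurs for some $T\in N^{-1}\mathbb N$. For every $\mu$,
\begin{equation}
\Pr[\mathcal E_T]=e^{C_0\vartheta}\,e^{-N[y\vartheta-\Lambda_T(\mu)]}\,
\tilde\E\big[e^{-\int S\,d\mu};\mathcal E_T\big]. \label{tilt}
\end{equation}
By (\ref{tail}), the values $T>T_1$ contribute at most $Ce^{-N[I(y)+1]}$ in
total, if $T_1$ is large. Among the other $O(N)$ values, let $T_N$ maximize
$\Pr[\mathcal E_T]$. We pass to a subsequence along which $T_N\to T$.

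If $I_T(y)>I(y)$, choose $\mu$ with $y\vartheta-\Lambda_T(\mu)>I(y)$ and move it
to $[0,T_N]$. Then (\ref{tilt}) shows that $\Pr[\mathcal E_{T_N}]$ is
exponentially smaller than $e^{-NI(y)}$.

Otherwise $T>T_0$ by Lemma \ref{Ldom}. We choose rays $(T_N,\mu_N)$, which along
a further subsequence converge to a dominant ray $(T,\mu)$. We use them in
(\ref{tilt}), noting that $I_{T_N}(y)\ge I(y)$. By Lemma \ref{Lcontact},
$d\mu_N\ge(1-\delta)m\,dt$ on any compact $\cK\subset\cC$ for large $N$. We
apply Lemma \ref{Lupper} with $\ell=(1-\delta)m$, and let $\delta\to0$ and
$\cK\uparrow\cC$.

Every subsequence has a further subsequence of one of these two kinds. Hence
\begin{equation}
\limsup N^{-1/5}\log\big(e^{NI(y)}\Pr[X_2>Ny]\big)\le-\fa J(y). \label{upper}
\end{equation}
Bounding the last factor of (\ref{tilt}) by one, we also get
\begin{equation}
\Pr[X_2>Ny]\le CNe^{-NI(y)}. \label{chernoff}
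\end{equation}

\subsection{The lower bound}

Fix a dominant ray $(T,\mu)$. We write
\[
W_N-Ny=Ng+D+Y,\qquad Y(s)=\int_0^s\xi b\,dt,
\]
where $D$ is the centered contribution of the chains $\hat Z$. It is independent
of $Y$. Either $D=0$, or the Berry--Esseen theorem applies. In both cases
$\tilde P(0\le D\le C)\ge N^{-1/2}/C$ for a large $C$. Since $\int g\,d\mu=0$,
\begin{equation}
\Pr[X_2>Ny]\ge\frac{e^{-NI(y)}}{C\sqrt N}\,
\tilde\E\big[e^{-\int Y\,d\mu};\ Ng+Y>0\text{ on }[0,T]\big]. \label{low}
\end{equation}

We shall steer the sources through consecutive blocks $[t_j,t_{j+1}]$, where
$t_0=0$ and $t_{j+1}=t_j+L\tau_j$, until $T$ is passed. On block $j$ we put
\[
\sX_j(u)=\frac{Y(t_j+\tau_ju)}{\sigma(t_j)\sqrt N\tau_j^{3/2}},\qquad
\zeta_j(u)=\frac{\xi(t_j+\tau_ju)}{\sqrt{N\tau_j}},\qquad
\sV_j=\sX_j'=\frac{\zeta_jb}{\sigma(t_j)}.
\]
Let $\mathbf e=b^\top\Sigma/\sigma$ and $R=2+\max_t|\mathbf e(t)|$. We call the
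state at $t_j$ \emph{good} if $(\sX_j,\sV_j)(0)\in K$ and $|\zeta_j(0)|\le R$.

From a good state the frozen drift in Lemma \ref{Lblock} is negligible, so
$\zeta_j$ converges to a Brownian motion $\zeta$. We decompose it as
$\zeta=\sV\mathbf e+\zeta^\perp$. Here $\sV$ is a Brownian motion of unit
variance. The process $\zeta^\perp$ is an independent, nondegenerate Brownian
motion on the space $\{\zeta:\zeta\mathbf1=\zeta b=0\}$, which may be trivial.
For $L\ge1$ we have $|\zeta^\perp(L)|<1$ with probability at least $L^{-C}/C$,
with $C$ independent of $L$, of $t$ and of the good starting state. If also
$|\sV(L)|<1$, then $|\zeta(L)|<R$.

The first block is exceptional, as $Y(0)=0$. By Stirling's formula,
$|\xi(0)|\le C$ with probability at least $N^{-C}$. From there, with probability
bounded below, $\sX_0$ stays bounded and the state at $t_1$ is good. By
(\ref{transv}), on this block $Ng+Y>0$ and $\mu$ vanishes.

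Given $\epsilon>0$, we take $L$ large and $M$ as in Lemma \ref{Llayer}. After
this we choose a positive continuous function $\ell$, and set
$\tau_j=[N\sigma(t_j)^2\ell(t_j)^2]^{-1/5}$. Then $\tau_{j+1}/\tau_j\to1$
uniformly. The conditions in Lemma \ref{Llayer} are open and the good states lie
in a compact set. So Lemma \ref{Lblock} gives, for large $N$ and from every good
state at $t_j$,
\[
\tilde\E\Big[e^{-\int_0^L\sX_j};\ 0<\sX_j<M,\text{ good at }t_{j+1}\Big]
\ge\frac{e^{-(\fa+\epsilon)L}}{2CL^C}\ge e^{-(\fa+2\epsilon)L}.
\]
If all these events occur, then $0<Y\le2MN^{1/5}\sigma^{2/5}\ell^{-3/5}$ on
$[t_1,T]$, and
\[
\int_{t_1}^TY\ell\,dt\le\sum_{j\ge1}\int_0^L\sX_j+o(N^{1/5}).
\]
We multiply over the blocks and use $\mu\le\ell\,dt+(\mu-\ell\,dt)^+$ in
(\ref{low}). This gives
\begin{align}
\liminf N^{-1/5}\log\big(e^{NI(y)}\Pr[X_2>Ny]\big)
\ge{}&-(\fa+2\epsilon)\int_0^T(\sigma\ell)^{2/5}dt\nonumber\\
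&-2M\int\sigma^{2/5}\ell^{-3/5}\,d(\mu-\ell\,dt)^+. \label{low2}
\end{align}

It remains to choose $\ell$. Let $\mu_s$ be the singular part of $\mu$. For
$\delta>0$, take continuous functions $\ell_0\ge0$ and $0\le\chi\le1$ with
\[
\int|\ell_0-\dot\mu|\,dt\le\delta,\qquad\int\chi\,dt\le\delta^2,\qquad
\int(1-\chi)\,d\mu_s\le\delta,
\]
and put $\ell=\ell_0+\delta+\chi/\delta$. As $\delta\to0$ we have
$\ell\to\dot\mu$ in $L^1$, so the first integral in (\ref{low2}) tends to
$J(T,\mu)$. In the second, the absolutely continuous part and the set
$\{\chi<1/2\}$ contribute $O(\delta\cdot\delta^{-3/5})$. The singular part on
$\{\chi\ge1/2\}$ contributes $O(\delta^{3/5})$. We let $\delta\to0$ and then
$\epsilon\to0$, and obtain the lower bound that matches (\ref{upper}).

\subsection{Rays with finitely many contacts}

Suppose that the dominant ray has a finitely supported measure $\mu$. We repeat
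the construction with $L=1$ and
\[
\tau_j=\min\big\{\delta,\ \max\{N^{-1/3},\
\tfrac14\operatorname{dist}(t_j,\supp\mu)\}\big\}.
\]
Then $\tau_{j+1}/\tau_j\in[3/4,5/4]$, and there are $O(\log N)$ blocks.

There are $C$ and $M$ such that, for small $\delta$ and large $N$, each block
leads from a good state to a good state, with $0<\sX_j<M$, with probability at
least $1/C$. Otherwise a sequence with $\delta\to0$ and $N\to\infty$ would
contradict Lemma \ref{Lblock} and (S). The first block is treated as before.

A block containing an atom of $\mu$ has $\tau_j=N^{-1/3}$, so $Y=O(1)$ there.
Hence (\ref{low}) gives $\Pr[X_2>Ny]\ge N^{-C}e^{-NI(y)}$. Together with
(\ref{upper}) and (\ref{chernoff}), this completes the proof of our main result.

\begin{theorem}
\label{T1}Consider the model of Section 2, with independent finite-state chains
$Z,\hat Z$ satisfying (\ref{ass}), and fix $y>0$. Then $0<I(y)<\infty$ and, as
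$N\to\infty$,
\[
\log\Pr[X_2>Ny]=-NI(y)-\fa J(y)N^{1/5}+o(N^{1/5}),
\]
where $I$, $J$ and $\fa$ are given by (\ref{I}), (\ref{J}) and (\ref{a}), and
$0.72<\fa<\infty$. If some dominant ray has a finitely supported measure, then
$\log\Pr[X_2>Ny]=-NI(y)+O(\log N)$.
\end{theorem}

\subsection{The first buffer in the layer}

Assume that there is only one dominant ray $(T,\mu)$. For a compact interval
$\cI\subset\cC$ put
\[
\Pi(\cI)=\tfrac25\,\fa\int_\cI\sigma^{2/5}m^{-3/5}dt .
\]
We bound the probability that $X_2(0)>Ny$ and that $N^{-1/5}\int_\cI
X_1(s-T)\,ds$ differs from $\Pi(\cI)$ by more than $\epsilon$.

The maximum in (\ref{Phi}) is attained at a maximizer $T'$ of $A+\hat A$, and
both buffers are empty at time $-T'$. So in the union bound of Section 5.2 we
may add to $\mathcal E_{T_N}$ the condition $X_1(-T_N)\le C_0$. As there, it is
enough to treat rays $(T_N,\mu_N)\to(T,\mu)$. On this event $X_1(s-T_N)$ is
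within $C_0$ of $S(s)-\min_{[0,s]}S$.

Choose compact intervals $\cI^-\subset\cI\subset\cI^+$ in $\cC$, with endpoints
close to but distinct from those of $\cI$. Choose also a compact interval
$\cI_0\subset\cC$ to the left of $\cI^+$. For some $\epsilon'>0$ and large $N$,
the deviation implies one of the events
\begin{gather*}
\int_{\cI^+}S\ge[\Pi(\cI^+)+\epsilon']N^{1/5},\qquad
\int_{\cI^-}S\le[\Pi(\cI^-)-\epsilon']N^{1/5},\\
S\ge\epsilon'N^{1/5}\ \text{ on }\cI_0 .
\end{gather*}
For the first two we use the exponential Chebyshev inequality in (\ref{tilt}),
with a small parameter $\varsigma>0$, and Lemma \ref{Lupper} with
$\ell=(1-\delta)m\mp\varsigma1_{\cI^\pm}$. As $\delta\to0$ and $\cK\uparrow\cC$,
the coefficient of $N^{1/5}$ becomes $-\fa
J(y)-\varsigma\epsilon'+O(\varsigma^2)$. For the third we apply Lemma
\ref{Lupper} with $S$ replaced by $S-\epsilon'N^{1/5}$ on $\cI_0$. This gives
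the coefficient $-\fa J(y)-\epsilon'\int_{\cI_0}m$. All three coefficients are
less than $-\fa J(y)$. Dividing by the probability in Theorem \ref{T1}, we
obtain the following.

\begin{theorem}
\label{T2}In the setting of Theorem \ref{T1}, assume that the dominant ray
$(T,\mu)$ is unique, and let $\cI\subset\cC$ be a compact interval.
Conditionally on $X_2(0)>Ny$,
\[
N^{-1/5}\int_\cI X_1(s-T)\,ds\longrightarrow
\tfrac25\,\fa\int_\cI\sigma^{2/5}m^{-3/5}ds\qquad\text{in probability.}
\]
\end{theorem}

\section{Groups of on-off sources}

We now let $Z$ be a bundle of independent on-off sources, with $n_i\ge1$ of type
$i$ for $i=1,\dots,G$. A source of type $i$ turns \textbf{on} at rate
$\lambda_i$ and \textbf{off} at rate $\omega_i$, and sends fluid at rate $r_i>0$
while \textbf{on}. The function $b$ is the total rate minus $c$. We take $\hat
b$ to be a nonnegative constant plus the total rate of another such bundle,
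which may be empty. This covers both models of Section 2.

Let $\rho(\theta)$ and $\hat\rho(\theta)$ be the Perron eigenvalues of $Q+\theta
B$ and $\hat Q+\theta\operatorname{diag}(\hat b)$. Explicitly,
\begin{gather*}
\rho(\theta)=\sum_i\frac{n_i}2\,[r_i\theta-\lambda_i-\omega_i+\Delta_i(\theta)]
-c\theta,\\
\Delta_i(\theta)=\sqrt{(r_i\theta+\lambda_i-\omega_i)^2+4\lambda_i\omega_i}.
\end{gather*}
The function $\Delta_i$ is the relaxation rate of a source of type $i$ under the
constant tilt $\theta$. For $r_i=\omega_i=1$ it is the function $\Delta(s)$ of
\cite{DK}, with $s=-\theta$. By (\ref{ass}), the strictly convex function $\rho$
has a minimizer $\theta_*>0$, and $\rho+\hat\rho$ has a unique positive zero
$\eta$. We call the first buffer a \emph{bottleneck} if $\eta>\theta_*$, that
is, if $\rho(\theta_*)+\hat\rho(\theta_*)<0$.

\subsection{The ray equations}

The vectors $f$ and $h$ are products over the members of the bundle. For one
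member, we omit the index $i$ and write
\[
\frac{f_1}{f_0}=\frac\lambda\omega e^x,\qquad\frac{h_1}{h_0}=e^z,\qquad
\psi(x)=\frac{\lambda(e^x-1)+\omega(1-e^{-x})}{r},
\]
where $0$ and $1$ stand for \textbf{off} and \textbf{on}. The function $\psi$ is
increasing and $r\psi'=\Delta(\psi)$. In terms of $u=\psi(x)$ and $v=\psi(z)$,
the equations (\ref{fh}) become
\begin{equation}
u'=\Delta(u)(\theta-u),\quad u(0)=0;\qquad v'=-\Delta(v)(\theta-v),\quad v(T)=0.
\label{uv}
\end{equation}
Since $\theta$ is nonincreasing, we have $0\le u\le\vartheta$ and $0\le
v\le\theta$.

The probability $p$ of being \textbf{on} satisfies
\[
\frac p{1-p}=\frac\lambda\omega e^{x+z},\qquad p'=\lambda(1-p)(e^z-e^x).
\]
So $p$ is an increasing function of $u$ and $v$, and $p'$ has the sign of $v-u$.

Let $\nu=(\lambda f_0h_1+\omega f_1h_0)/(fh)$ be the mean switching rate, and
put $k=r\theta+\lambda-\omega$. From (\ref{fh}) we find
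\[
p''=-k\nu+2\lambda\omega(2p-1),\qquad\nu'=-kp'.
\]
We differentiate once more and put $\phi_i=n_ir_ip_i'$. This gives on $(0,T)$
\begin{equation}
d\phi_i'=\Delta_i(\theta)^2\phi_i\,dt+n_ir_i^2\nu_i\,d\mu. \label{phi}
\end{equation}
Summing over $i$,
\begin{equation}
g''=\sum_i\phi_i,\qquad dg'''=\sum_i\Delta_i(\theta)^2\phi_i\,dt+\sigma^2d\mu.
\label{g4}
\end{equation}

If $G=1$, then $g''''=\Delta^2g''$ off $\supp\mu$. This excludes the second
alternative of Lemma \ref{Lcontact}(i), so $g\equiv0$ between any two of its
zeros in $(0,T)$. By (\ref{g4}), $\mu$ vanishes on an open interval where
$g\equiv0$. Hence \emph{for $G=1$ the support of $\mu$ has at most two points in
$(0,T)$.}

\subsection{The order of the groups}

Let $G\ge2$. We say that $(\phi_1,\dots,\phi_G)$ is \emph{ordered} if
$\phi_j\ge0$ implies $\phi_i>0$ for all $i<j$. For an ordered vector, weights
$w_i>0$ and numbers $0<\chi_1<\dots<\chi_G$, we have
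\begin{equation}
\sum w_i\phi_i\le0\quad\Longrightarrow\quad\sum\chi_iw_i\phi_i<0. \label{sign}
\end{equation}
Indeed, let $l$ be the first index with $\phi_l\le0$. Then
$(\chi_i-\chi_l)\phi_i<0$ for all $i\ne l$.

\begin{lemma}
\label{Lorder}Let $G\ge2$ and $\Delta_1<\dots<\Delta_G$ on $[0,\theta^+]$.
Suppose that a ray has two points $0<s_1<s_2<T$ in $\supp\mu$, with
$\theta(s_1)\le\theta^+$. Then $g=0$ on $[s_1,s_2]$, and $\mu$ has a positive
density on $(s_1,s_2)$.
\end{lemma}

\begin{proof}
Fix $t\in(s_1,s_2)$ and put $\bar\theta=\theta(t)\in(0,\theta^+]$. We show that
$(\phi_i(t))$ is ordered. Let $i<j$ and $\phi_j(t)\ge0$.

On $[t,T]$ we have $\theta\le\bar\theta$, so $v_j<\bar\theta$ by (\ref{uv}).
Since $\theta-v_j\ge0$ and $\Delta_i<\Delta_j$, comparison in reversed time
gives $v_i\le v_j$ there.

On $[0,t]$ we have $\theta\ge\bar\theta$, so $u_j$ cannot leave
$[\bar\theta,\infty)$ once it has entered. As $u_j(t)\le v_j(t)<\bar\theta$, we
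get $u_j<\bar\theta$ on $[0,t]$. Comparison gives $u_i<u_j$ on $(0,t]$.

For $l\in\{i,j\}$ and $a<\bar\theta$, define the increasing function
\[
\Gamma_l(a)=\int_0^a\frac{da'}{\Delta_l(a')(\bar\theta-a')}.
\]
Differentiating $\Gamma_l(u_l)$ and $\Gamma_l(v_l)$ by means of (\ref{uv}), we
obtain
\[
\Gamma_l(v_l(t))-\Gamma_l(u_l(t))=T-2t
-\int_0^t\frac{\theta-\bar\theta}{\bar\theta-u_l}\,ds
-\int_t^T\frac{\bar\theta-\theta}{\bar\theta-v_l}\,ds .
\]
Both numerators are nonnegative, and the first is positive on $[0,s_1)$. So the
right side is strictly larger for $l=i$ than for $l=j$. For $l=j$ it is
nonnegative. Hence $v_i(t)>u_i(t)$, that is, $\phi_i(t)>0$.

By (\ref{sign}), $\sum\Delta_i(\theta)^2\phi_i<0$ at every point of $(s_1,s_2)$
where $g''\le0$. In view of (\ref{g4}), this excludes the second alternative of
Lemma \ref{Lcontact}(i). So $g\equiv0$ on $[s_1,s_2]$, and (\ref{g4}) gives the
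density
\begin{equation}
m=-\sigma^{-2}\sum_i\Delta_i(\theta)^2\phi_i>0. \label{m}
\end{equation}
\end{proof}

\subsection{The limit of large buffers}

Let $y_k\to\infty$, and let $(T_k,\mu_k)$ be a dominant ray for the level $y_k$.
Then $T_k>y_k/\kappa\to\infty$.

\emph{Step 1: the masses $\vartheta_k$ are bounded.} For a dominant ray put
$H=\langle Q+\theta B\rangle$. From (\ref{fh}) we get $dH=-g'\,d\mu$. This
vanishes on $(0,T)$, since $g'=0$ at interior zeros of $g$. We evaluate $H$ at
both ends, using $\pi Q=0$, $Q\mathbf1=0$ and (\ref{transv}), and find
\begin{equation}
H=-\vartheta\hat\beta(0)=\mu(\{T\})\,g'(T). \label{H}
\end{equation}
The equations (\ref{uv}) also hold for the members of $\hat Z$, with the
constant tilt $\vartheta$. Hence $\hat\beta(0)\ge\hat\pi\hat b>0$, and
(\ref{H}) gives $\vartheta\le C\mu(\{T\})$.

If $\mu_k(\{T_k\})\to\infty$ along a subsequence, then every $v_i(0)\to\infty$
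by (\ref{uv}). Thus $g_k'(0)\to\max b>0$, contradicting
$g_k'(0)=-\hat\beta_k(0)$. So the $\vartheta_k$ are bounded.

\emph{Step 2: passage to the limit.} By the theorems of Helly and
Arzel\`a--Ascoli we may assume that $\vartheta_k\to\vartheta$, that
$\theta_k\to\theta$ at the continuity points of a nonincreasing function
$\theta$ on $[0,\infty)$, and that $u_i$, $v_i$ and $g'$ converge locally
uniformly. We keep the same letters for the limits and write $\mu=-d\theta$.

The limits $u_i,v_i$ are bounded solutions of the differential equations in
(\ref{uv}), with $u_i(0)=0$. Since $g_k'(0)\le-\hat\pi\hat b$ and the $g_k''$
are uniformly bounded, no $\mu_k$ charges a certain fixed neighborhood of $0$.
So $\theta=\vartheta$ near $0$. Also $\vartheta>0$, as otherwise (\ref{transv})
would contradict stability.

Let $q=\theta(\infty)$. Since $\Delta_i$ is bounded below, boundedness of $v_i$
forces $q\le v_i\le\theta$, and $u_i(t)\to q$ as $t\to\infty$. When all $u_i$
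and $v_i$ equal $q$, the vectors $f,h$ are the Perron eigenvectors of $Q+qB$.
Therefore $g'(t)\to\rho'(q)$ as $t\to\infty$, and the constant $H$ equals
$\rho(q)$. For $\hat Z$, the vector $h(0)$ tends in direction to the right
Perron eigenvector, so that $\vartheta_k\hat\beta_k(0)\to\hat\rho(\vartheta)$.
Thus (\ref{H}) becomes
\begin{equation}
\rho(q)+\hat\rho(\vartheta)=0. \label{balance}
\end{equation}

\emph{Step 3: $q\le\theta_*$.} Suppose that $q>q'>\theta_*$. Choose a continuity
point $t_1$ of $\theta$ such that $g'>0$ on $[t_1,\infty)$. Let $s_k$ be the
first point of $\supp\mu_k$ in $[t_1,T_k]$, which exists because
$\theta_k(t_1)>0$. Either $s_k=T_k$ or $g_k'(s_k)=0$, so $s_k\to\infty$.

On $[t_1,s_k)$ the function $\theta_k$ is constant, and its value tends to
$\theta(t_1)\ge q$. By (\ref{uv}), all $u_i$ and $v_i$ exceed $q'$ there, except
within a bounded distance of the two ends. So $g_k'\ge\rho'(q')>0$ away from the
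ends, while $g_k'$ is bounded everywhere. Hence $g_k(s_k)>g_k(t_1)\ge0$ for
large $k$, contradicting (\ref{KKT}).

\emph{Step 4: two alternatives.} If $\theta$ is constant, then (\ref{balance})
and Step 3 give $\vartheta=\eta\le\theta_*$.

If $\theta$ is not constant, then each point of $\supp\mu$ is a limit of zeros
of the $g_k$. So $g_k$ converges locally uniformly to a function $g\ge0$ that
vanishes on $\supp\mu$. This requires $\rho'(q)\ge0$, and thus $q=\theta_*$.
Since $\vartheta>q$ and $\hat\rho$ is strictly increasing, (\ref{balance}) gives
$\rho(\theta_*)+\hat\rho(\theta_*)<0$, that is, $\eta>\theta_*$.

Suppose that $\eta<\theta_*$. Then the first alternative holds, and
$\vartheta_k<\theta_*$ for large $k$. All $u_i$ and $v_i$ of the $k$th ray are
then below $\theta_*$, so $g_k'<0$ on $[0,T_k]$. Thus \emph{$\mu_k$ is
concentrated at $T_k$.}

\emph{Step 5: the bottleneck case.} Suppose that $\eta>\theta_*$, $G\ge2$ and
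\begin{equation}
\Delta_1<\Delta_2<\dots<\Delta_G\quad\text{on }[0,\theta_*]. \label{order}
\end{equation}
The second alternative holds, and we claim that $\supp\mu$ is unbounded.
Otherwise let $s>0$ be its last point. On $[s,\infty)$ we have
$\theta=v_i=\theta_*$. By (\ref{phi}) and boundedness,
$\phi_i(t)=\phi_i(s)e^{-\Delta_i(t-s)}$ there, where
$\Delta_i=\Delta_i(\theta_*)$. Since $g(s)=g'(s)=g'(\infty)=0$, two integrations
give
\begin{equation}
\sum_i\frac{\phi_i(s)}{\Delta_i}=0,\qquad
\sum_i\frac{\phi_i(s)}{\Delta_i^2}=-g(\infty)\le0. \label{two}
\end{equation}

The vector $(\phi_i(s))$ is ordered. Indeed, if $\phi_j(s)\ge0$ then
$u_j(s)\le\theta_*$. As $\theta>\theta_*$ on $[0,s)$, this forces $u_j<\theta_*$
on $[0,s)$. For $i<j$, comparison gives $u_i(s)<u_j(s)\le\theta_*$, so that
$\phi_i(s)>0$. Now (\ref{sign}), with $w_i=\Delta_i^{-2}$ and $\chi_i=\Delta_i$,
contradicts (\ref{two}). This proves the claim.

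By continuity, (\ref{order}) holds on $[0,\theta^+]$ for some
$\theta^+>\theta_*$. Choose a continuity point $t_1$ with
$\theta(t_1)<\theta^+$, and two points of $\supp\mu$ beyond $t_1$. For large $k$
we have $\theta_k(t_1)<\theta^+$, and $\mu_k$ has two points of support in
$(t_1,T_k)$. Lemma \ref{Lorder} now gives \emph{$J(T_k,\mu_k)>0$.}

The sequence of dominant rays was arbitrary, and the conclusions of Steps 4 and
5 hold along a subsequence of it. So they hold for all dominant rays once $y$ is
large. Combining them and Section 6.1 with Theorem \ref{T1}, we arrive at the
following.

\begin{theorem}
\label{T3}Consider the on-off model of this section, under (\ref{ass}).

(i) If $G=1$, then for every $y>0$ we have $J(y)=0$ and
$\log\Pr[X_2>Ny]=-NI(y)+O(\log N)$.

(ii) If $\eta<\theta_*$, the same holds for any $G$ and all sufficiently large
$y$.

(iii) If $G\ge2$, $\eta>\theta_*$ and (\ref{order}) holds, then $J(y)>0$ for all
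sufficiently large $y$. For such $y$,
\[
\log\big(e^{NI(y)}\Pr[X_2>Ny]\big)\sim-\fa J(y)N^{1/5},
\]
and (\ref{rayform}) fails for $X_2$, whatever the constants.
\end{theorem}

The hypotheses of (iii) are open conditions on the rates. Since
$\Delta_i(0)=\lambda_i+\omega_i$, condition (\ref{order}) holds after relabeling
whenever these numbers are distinct and $c$ is close enough to the mean input
rate of the first buffer. Since $\hat\rho(\theta_*)\le\kappa\theta_*$, the
bottleneck condition holds whenever $\kappa$ is small enough. So any collection
of two or more types with distinct values of $\lambda_i+\omega_i$ creeps in some
stable tandem.

For a numerical example, take two groups of $N$ sources, each source of unit
rate, with $\lambda_1=\omega_1=9$ and $\lambda_2=\omega_2=16$. Let them feed a
tandem with $c_1=1.7$ and $c_2=1.5$. Then
$\Delta_i(\theta)=(\theta^2+4\lambda_i^2)^{1/2}$, so (\ref{order}) holds. We
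find $\theta_*=24$, $\rho(24)=-6.8$ and $\hat\rho(24)=4.8$. Hence (iii) applies.

\section{Summary and discussion}

For independent finite-state Markov traffic classes, the overflow probability of
the second buffer is governed, up to a factor $\exp[o(N^{1/5})]$, by the
dominant rays and their creeping sets. For on-off traffic we have found the
following regimes.

\begin{enumerate}
\item $\eta<\theta_*$, $y$ large. The measure $\mu$ is a single atom at $T$, and
the ray form (\ref{rayform}) holds up to a power of $N$.

\item $G=1$, any $y$. The measure $\mu$ has at most three atoms and no other
part. Again the ray form holds up to a power of $N$.

\item $G\ge2$, $\eta>\theta_*$, ordered relaxation rates, $y$ large. Every
dominant ray creeps on an interval, with $m$ given by (\ref{m}). The probability
carries the extra factor $\exp[-(\fa J(y)+o(1))N^{1/5}]$.
\end{enumerate}

The mechanism in the third regime can be read from Lemma \ref{Lorder}. On the
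creeping interval the $\phi_i$ are ordered and sum to zero, so
$\phi_1>0>\phi_G$. The fastest sources are switching off while the slowest are
still switching on, and the total rate stays at the capacity of the first
server. Any fluid held in the first buffer is wasted, as far as overflow of the
second is concerned, while an idle first server wastes capacity. The total rate
must therefore be regulated on the time scale $N^{-1/5}$, and the cost of this
regulation is the new term. Identical sources have no such exchange between
groups.

We have not found $\fa$ in closed form. Nor have we determined the factors
smaller than $\exp(N^{1/5})$ in the creeping regime, or the exact power of $N$
in the other two. The borderline case $\eta=\theta_*$ and groups whose
relaxation rates cross are covered by Theorem \ref{T1}, but for them we have not
decided when $J(y)>0$.

\end{document}
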